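\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\real}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\kb}{\kappa_{\mathrm{bas}}}
\newcommand{\ka}{\kappa_{\mathrm{aff}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\On}{On}

\begin{document}

\title{The smallest explicit solution of a degenerate multi-parametric LCP is NP-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit solution of a multi-parametric linear complementarity problem (pLCP) divides the feasible
parameters into polyhedral cells and gives an affine solution on each. For sufficient matrices and under a
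general position assumption, the algorithm of Columbano, Fukuda and Jones, started from a feasible basis,
finds an explicit solution with the fewest cells in polynomial time per cell. We show that no comparable
guarantee is possible for degenerate problems when the number of parameters is part of the input. For every
$\varepsilon>0$, it is NP-hard to distinguish pLCPs of order $n$ that can be solved with $n$ cells from those
that need more than $2^{n^{1/4-\varepsilon}}$ cells. This holds for skew-symmetric matrices with entries in
$\{0,\pm1\}$. The cells need not be critical regions or meet face to face, and the solution need not be
continuous. Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm runs in time polynomial in the input size and
the size of a smallest solution. By separate reductions we show that this last conclusion also holds when the
regions may overlap.
\end{abstract}

\section{Introduction}

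Let $M$ be a real matrix of order $n$, let $q\in\real^n$, and let $Q\in\real^{n\times d}$ have rank $d$. The
multi-parametric linear complementarity problem (pLCP) asks for vectors $w$ and $z$ with
\begin{equation}\label{eq:plcp}
  w-Mz=q+Q\theta,\quad w\ge0,\quad z\ge0,\quad w^Tz=0
\end{equation}
as functions of the parameter $\theta\in\real^d$. Parametric linear and convex quadratic programs take this
form. In explicit model predictive control the answer is stored as a table of polyhedra and affine
maps~\cite{BMDP}, and the length of the table determines whether the controller can be used.

The table can be exponentially long even for one parameter, as Murty~\cite{Murty} showed. Black and
Xue~\cite{BX} recently gave a linear program for which this happens in every direction, other than its own, in
which the objective can be varied. Running time is therefore measured against the length of the table.
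Columbano, Fukuda and Jones~\cite{CFJ} obtained an algorithm for sufficient matrices which, given a starting
basis, spends polynomial time per critical region if the affine space of right hand sides is in general
position. In that case the table is unique, in the sense that every solution must use all of its affine maps
(Proposition~\ref{prop:gp}).

For degenerate problems they perturb the right hand side lexicographically. They point out that their bound
then refers to the perturbed problem, which may have more regions. A degenerate problem can have many correct
tables of very different lengths. One would like to replace the perturbed problem in their bound by the
\emph{shortest} correct table, perhaps by choosing a better perturbation, by merging regions, or by giving up
basic solutions altogether.

This paper shows that none of these approaches can succeed in general. Let $\kappa$ be the least number of
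cells in a polyhedral decomposition of the feasible parameters that carries a piecewise affine solution. Our
main result, Theorem~\ref{thm:main}, is that for every $\varepsilon>0$ it is NP-hard to decide between
\[
  \kappa\le n\qquad\text{and}\qquad \kappa>2^{\,n^{1/4-\varepsilon}}\enspace.
\]
The number $d$ of parameters grows with $n$. Otherwise the instances are very simple: $M$ is skew-symmetric
with entries in $\{0,\pm1\}$, the feasible set is given explicitly, and each individual LCP is easy. It
follows that, unless $\mathrm P=\mathrm{NP}$, no algorithm produces a decomposition in time polynomial in the
input size and $\kappa$. The statement concerns the smallest output. It does not exclude algorithms that are
efficient relative to the particular decomposition they return.

Earlier negative results are of a different kind. Avis, Bremner and Seidel~\cite{ABS} showed that perturbation
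can be very costly in vertex enumeration, which is a limitation of a class of algorithms. Tiwary~\cite{Tiwary}
proved that computing the facets of a projected polytope is NP-hard. That result concerns the description of
the feasible set, and a short description of this set does not provide a short solution. Geyer, Torrisi and
Morari~\cite{GTM} studied how to merge the cells of a given piecewise affine function optimally. Nemesch et
al.~\cite{NRTW} observed that many bases may be needed even when the optimal value is constant, and Li, Liu
and You~\cite{LLY} proved APX-hardness of computing Lipschitz constants of parametric quadratic programs. We
know of no earlier result that excludes a running time polynomial in the input size and $\kappa$.

Our construction comes from proof complexity. Atserias and M\"uller~\cite{AM} proved that the length of a
shortest resolution refutation is NP-hard to approximate, with an exponential gap. Their method has been
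extended to other proof systems~\cite{GKMP,dR}. The Boolean structure in Section~\ref{sec:faults} is a layered
variant of their formula, and Lemma~\ref{lem:adm} is a version of their adversary argument. The use of a
satisfying assignment as a guide goes back to Pudl\'ak~\cite{Pudlak}, and the device of switching off nodes to
Dantchev and Riis~\cite{DR}.

What is new here is the passage to polyhedral decompositions. A refutation has an order on its lines, whereas
the cells of a decomposition have no order and need not arise from successive hyperplane cuts. Lower bounds
for resolution therefore do not apply directly. We work instead with the recession directions of the cells. A
greedy restriction in the style of~\cite{CEI,BP} ensures that each cell recedes in all but a few relevant
coordinate directions. Disjointness then yields an antisymmetric relation, to which we apply a halving argument
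modelled on Yannakakis's protocol for cliques and independent sets~\cite{Yan}.

Section~\ref{sec:size} defines three measures of the size of a solution. Section~\ref{sec:construction}
describes the construction and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:complexity} draws the consequences for algorithms. Section~\ref{sec:overlap} treats tables
whose regions may overlap.

\section{Parametric LCPs and the size of their solutions}\label{sec:size}

We write $\Theta_f$ for the set of parameters for which~\eqref{eq:plcp} has a solution, and we assume
throughout that it has dimension $d$. The $r$-th unit vector is $e_r$, and $\supp\theta$ is the set of indices
of the nonzero components of $\theta$.

A \emph{complementary basis} $B$ selects one of $w_i,z_i$ for each $i$, in such a way that the selected columns
of $[\,I\ \ {-M}\,]$ are linearly independent. Setting the other variables to zero gives the \emph{basic
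solution} of $B$, an affine function of $\theta$. The set of parameters where it is nonnegative is the
\emph{critical region} of $B$. As in~\cite{CFJ}, the problem is in \emph{general position} if every nonempty
critical region contains a point at which all $n$ basic variables are positive.

For sufficient matrices we refer to~\cite{CPS}. We need only two facts from there. Skew-symmetric matrices are
sufficient. If $M$ is sufficient, then any two solutions $(w,z)$ and $(w',z')$ for the same right hand side
satisfy $w^Tz'=z^Tw'=0$.

\subsection{Three measures of size}

\begin{defi}\label{def:explicit}
  An \emph{explicit solution with $K$ cells} consists of $d$-dimensional closed convex polyhedra
  $P_1,\dots,P_K$ with disjoint interiors and union $\Theta_f$, and, for each $i$, an affine map
  $\theta\mapsto(w,z)$ that solves~\eqref{eq:plcp} on $P_i$. The least such $K$ is denoted by $\kappa$.
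\end{defi}

This is the notion of polyhedral decomposition used in~\cite{CFJ}. The maps may disagree where cells touch, and
all coefficients may be arbitrary real numbers. We also consider two formats that allow overlaps.

\begin{defi}
  The number $\kb$ is the least number of critical regions that cover $\Theta_f$. The number $\ka$ is the
  least length of a list of affine maps such that, for each $\theta\in\Theta_f$, some map in the list
  solves~\eqref{eq:plcp} at $\theta$.
\end{defi}

Clearly $\ka\le\kappa$ and $\ka\le\kb$. In general position, the output of the algorithm of~\cite{CFJ} is
optimal in all three senses.

\begin{prop}\label{prop:gp}
  If $M$ is sufficient and the pLCP is in general position, then $\kappa$, $\kb$ and $\ka$ all equal the number
  of complementary bases with nonempty critical regions.
\end{prop}
\begin{proof}
  These regions form a polyhedral decomposition of $\Theta_f$ by~\cite[Section~3.2]{CFJ}, so their number is an
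  upper bound for all three measures. Let $B$ be one of the bases. Its basic variables are all positive on a
  nonempty open set. On this set, by the second fact above, every solution vanishes outside $B$ and so equals
  the basic solution. An open set is not covered by finitely many proper affine subspaces. Hence every list as
  in the definition of $\ka$ contains the basic solution of $B$. This map determines $B$ as the set of its
  components that are not identically zero.
\end{proof}

\subsection{Linear systems as pLCPs}

All our instances come from linear systems
\begin{equation}\label{eq:system}
  Gy\ge g(\theta),\qquad y\ge0\enspace,
\end{equation}
where $g$ is an injective affine map. The \emph{pLCP of the system} is
\begin{equation}\label{eq:embed}
  M=\begin{bmatrix}0&-G^T\\G&0\end{bmatrix},\qquad
  q+Q\theta=\begin{bmatrix}0\\-g(\theta)\end{bmatrix},\qquad
  z=\begin{bmatrix}y\\\pi\end{bmatrix}.
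\end{equation}
The matrix $M$ is skew-symmetric, and $n$ is the number of rows plus the number of columns of $G$. An equation
is written as two rows, and a constraint on $\theta$ alone gives a zero row of $G$.

\begin{rem}\label{rem:embed}
  If $y$ satisfies~\eqref{eq:system}, then $z=(y,0)$ and $w=(0,Gy-g(\theta))$ solve the LCP. Conversely, the
  $y$-part of any solution of the LCP satisfies~\eqref{eq:system}. Thus $\Theta_f$ is the set where the system
  is solvable. In determining $\kappa$ and $\ka$ it suffices to consider affine maps $\theta\mapsto y$ that
  solve the system.
\end{rem}

\section{Description of the construction}\label{sec:construction}

We first define a parametric linear system whose solutions point out a defect in a Boolean structure. We then
build such a structure from a formula.

\subsection{Selection systems}

Let $V$ be a finite set of \emph{bits}. A \emph{literal} is a statement $[x=c]$ with $x\in V$ and
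$c\in\{0,1\}$. The set of literals is $E$, and $\bar r$ is the negation of $r\in E$. Let $\FF$ be a family of
subsets of $E$, called \emph{faults}. An assignment of the bits \emph{exhibits} a fault if it makes all of its
literals true.

There is one parameter $\theta_r$ for each literal, so $d=|E|$. Put $L:=d+1$ and
\[
  X:=\{\theta\in\real^E \mid \theta\ge0,\ \ \theta_r+\theta_{\bar r}\ge L\text{ for all }r\in E\}\enspace.
\]
This set is $d$-dimensional, and increasing a coordinate never leads out of it.

\begin{defi}
  The \emph{selection system} of $\FF$ has a variable $y_F\ge0$ for each $F\in\FF$, and the constraints
  \begin{equation}\label{eq:selection}
    \sum_{F\in\FF}y_F=1,\qquad
    \sum_{F\ni r}y_F\le\theta_r,\qquad
    \theta_r+\theta_{\bar r}\ge L\qquad(r\in E)\enspace.
  \end{equation}
\end{defi}

Its pLCP has order $n=|\FF|+3d/2+2$. The entries of $M$ and $Q$ lie in $\{0,\pm1\}$, and those of $q$ are
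integers of absolute value at most $n$. Call $r$ \emph{available} at $\theta$ if $\theta_r\ge1$. For
$\theta\in X$, the vector $y=e_F$ is a solution exactly when all literals of $F$ are available.

\begin{lem}\label{lem:feasible}
  If every assignment of the bits exhibits a fault, then $\Theta_f=X$.
\end{lem}
\begin{proof}
  The constraints imply $\theta\in X$. Given $\theta\in X$, choose for each bit a literal with
  $\theta_r\ge\theta_{\bar r}$. The chosen literals are available and form an assignment. If this assignment
  exhibits $F$, then $e_F$ is a solution.
\end{proof}

\begin{ex}
  Take two bits, with literals $r,\bar r$ and $s,\bar s$, and the faults $\{\bar r\}$, $\{r,\bar s\}$ and
  $\{s\}$. The first fault can be selected where $\theta_{\bar r}\ge\theta_r$. The rest of $X$ is divided
  between the other two by the hyperplane $\theta_s=\theta_{\bar s}$. When all coordinates are large, every
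  probability vector $y$ is a solution, so the problem is degenerate.
\end{ex}

\subsection{The faults of a formula}\label{sec:faults}

Let $\varphi$ be a 3-CNF formula with variables $\xi_1,\dots,\xi_\nu$ and at most $\nu$ clauses. The bound on
the number of clauses can be arranged by adding unused variables. Let $N=2^b$ with $b\ge1$, and put
$k:=\lfloor\sqrt N/7\rfloor$.

\begin{assu}\label{assu}
  We have $\nu\le N<2^\nu$, \ $2b+2\le\nu$ \ and \ $4b\le k$.
\end{assu}

The structure has \emph{nodes} in layers $0,1,\dots,\nu$. Layer $0$ consists of the \emph{root}. Every other
layer has $N$ nodes, named by the strings in $\{0,1\}^b$. We also fix a map from $\{0,1\}^b$ onto the clauses
of $\varphi$, so that each string names a clause. A node $u$ in layer $t$ has the following bits.
\begin{itemize}
\item A \emph{label} $s_{u,1},\dots,s_{u,t}$.
\item Two \emph{pointers}, numbered $0$ and $1$, of $b$ bits each. They name nodes of layer $t+1$ if $t<\nu$,
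  and clauses if $t=\nu$.
\item Two \emph{switches}, unless $u$ is the root.
\end{itemize}
A node is \emph{active} if all its switches equal $1$. In particular, the root is always active. Let $\On(u)$
be the set of literals stating that $u$ is active. Let $[u\to_c v]$ be the set of $b$ literals stating that
pointer $c$ of $u$ holds the string $v$.

The structure purports to be a complete search tree showing that $\varphi$ is unsatisfiable. There are two ways
in which it can fail.

\paragraph{Pointer faults.} Let $u$ lie in layer $t<\nu$, let $c\in\{0,1\}$, and let $v$ lie in layer $t+1$.
The union of $\On(u)\cup[u\to_c v]$ with any one of the following sets is a fault:
\begin{itemize}
\item $\{[x=0]\}$, where $x$ is a switch of $v$;
\item $\{[s_{v,t+1}=1-c]\}$;
\item $\{[s_{u,i}=c'],\,[s_{v,i}=1-c']\}$, where $1\le i\le t$ and $c'\in\{0,1\}$.
\end{itemize}
These faults say that $u$ is active and points to $v$, but $v$ is inactive or its label is not the label of $u$
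followed by $c$.

\paragraph{Clause faults.} Let $u$ lie in layer $\nu$ and let $j\in\{0,1\}^b$. If setting $\xi_i=c$ satisfies
the clause named by $j$, then $\On(u)\cup[u\to_0 j]\cup\{[s_{u,i}=c]\}$ is a fault.

\medskip
In both cases we call $u$ the \emph{owner} of the fault. Each fault involves at most two nodes. Since a node has
at most $2\nu$ bits, and there are at most $2\nu(2\nu+1)N^2+3N^2$ faults, we have
\begin{equation}\label{eq:sizes}
  d\le4\nu^2N+4b\le5\nu^2N,\qquad n=O(\nu^2N^2)\enspace.
\end{equation}

If an assignment exhibited no pointer fault, then by induction on $t$ every string in $\{0,1\}^t$ would be the
label of an active node in layer $t$. This is impossible for $t=\nu$, because $N<2^\nu$. By
Lemma~\ref{lem:feasible}, therefore, $\Theta_f=X$ whether or not $\varphi$ is satisfiable.

\subsection{A small solution for a satisfiable formula}

\begin{prop}\label{prop:upper}
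  If $\varphi$ is satisfiable, then $\kappa\le|\FF|\le n$.
\end{prop}
\begin{proof}
  Let $a\in\{0,1\}^\nu$ satisfy $\varphi$. For a node $u$ in layer $t$ put
  \[
    D_u:=\On(u)\cup\{[s_{u,i}=a_i]\mid 1\le i\le t\},\qquad A_u:=\{\bar r\mid r\in D_u\}\enspace.
  \]
  For $\theta\in X$, if $\sum_{r\in A_u}\theta_r\le d$, then all literals of $D_u$ are available, because
  $L=d+1$. We cut $X$ by a sequence of hyperplane tests, keeping a closed half-space on each side of each test.

  First go through the nodes other than the root, from layer $\nu$ down to layer $1$. Stop at the first node $u$
  with $\sum_{r\in A_u}\theta_r\le d$. If there is none, let $u$ be the root, for which $D_u=\emptyset$. In the
  resulting polyhedron all literals of $D_u$ are available, and
  \begin{equation}\label{eq:passed}
    \sum_{r\in A_v}\theta_r\ge d\qquad\text{for every node $v$ in a layer of larger index than that of $u$.}
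  \end{equation}
  Let $t$ be the layer of $u$. Put $c=a_{t+1}$ if $t<\nu$, and $c=0$ otherwise. For each bit of pointer $c$ of
  $u$, compare the coordinates of its two literals. This gives $N$ polyhedra, one for each string $v$, in which
  all literals of $[u\to_c v]$ are available.

  Suppose $t=\nu$. The clause named by $v$ is satisfied by $\xi_i=a_i$ for some $i$. All literals of the
  corresponding clause fault are available, and we select this fault.

  Suppose $t<\nu$. Compare $\theta_r$ with $1$ for the literals $r\in A_v$ in turn, and stop at the first
  available one. The last literal needs no test: if the others are at most $1$, then it is at least $1$,
  by~\eqref{eq:passed} and $|A_v|\le d$. The literal found states either that a switch of $v$ is $0$, or that
  $s_{v,t+1}=1-c$, or that $s_{v,i}=1-a_i$ for some $i\le t$. In the last case $[s_{u,i}=a_i]\in D_u$ is
  available too. In each case all literals of a pointer fault are available, and we select this fault.

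  On each final polyhedron the constant map $y=e_F$, with $F$ the selected fault, solves~\eqref{eq:selection}.
  The fault determines $u$, $v$ and, if $t<\nu$, the literal found in $A_v$. Hence there are at most $|\FF|$
  final polyhedra. Their interiors are disjoint. Those of dimension $d$ cover a dense subset of $X$, and so,
  being closed, they cover $X$.
\end{proof}

\section{Lower bound for an unsatisfiable formula}\label{sec:lower}

This section proves the following bound.

\begin{thm}\label{thm:lower}
  If $\varphi$ is unsatisfiable and Assumption~\ref{assu} holds, then $\kappa>2^{k/(10\nu^2)}$.
\end{thm}

We suppose that there is an explicit solution with
\begin{equation}\label{eq:K}
  K\le2^{k/(10\nu^2)}
\end{equation}
cells and derive a contradiction.

\subsection{Half-open pieces}

The points that we examine may lie on the boundaries of cells, so we first turn the decomposition into a true
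partition.

\begin{defi}
  A \emph{piece} consists of an affine map $y^i:\real^E\to\real^{\FF}$ and a finite list of inequalities, each
  of the form $h^T\theta+h_0\ge0$ or $h^T\theta+h_0>0$. We write $H_i$ for the set of points of $X$ that satisfy
  the list. A literal $r$ is \emph{blocked} for the piece if $h_r<0$ in some inequality of the list.

  For $I\subseteq E$, an \emph{$I$-scheme} is a finite family of pieces such that every point of $X$ lies in
  exactly one $H_i$, and such that for $\theta\in H_i$ the vector $y^i(\theta)$ is a probability vector with
  \begin{equation}\label{eq:scheme}
    y^i_F(\theta)>0\quad\Longrightarrow\quad F\subseteq I\cup\supp\theta\enspace.
  \end{equation}
\end{defi}

\begin{lem}\label{lem:start}
  An explicit solution with $K$ cells yields an $\emptyset$-scheme with $K$ pieces.
\end{lem}
\begin{proof}
  Describe each cell $P_i$ by inequalities $h^T\theta+h_0\ge0$ with $h\ne0$. Choose a vector $\gamma>0$ that is
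  orthogonal to none of the normals $h$. Make an inequality strict if $h^T\gamma<0$, and leave it weak
  otherwise. Then $H_i\subseteq P_i$. Moreover, for $\theta\in X$ the following are equivalent:
  \begin{itemize}
  \item $\theta\in H_i$;
  \item $\theta+\tau\gamma\in P_i$ for all small $\tau>0$;
  \item $\theta+\tau\gamma$ is interior to $P_i$ for all small $\tau>0$.
  \end{itemize}
  The ray $\theta+\tau\gamma$ stays in $X$ and meets each cell in an interval, so the second statement holds for
  some $i$. The third holds for at most one $i$. The conditions on $y^i$ follow from~\eqref{eq:selection}.
\end{proof}

\begin{lem}\label{lem:recede}
  Let $r$ be a literal that is not blocked for piece $i$ of an $I$-scheme, and let $\theta\in H_i$. Then
  $\theta+\tau e_r\in H_i$ for all $\tau\ge0$, and the map $y^i$ does not depend on the coordinate $\theta_r$.
\end{lem}
\begin{proof}
  Increasing $\theta_r$ preserves membership in $X$ and all inequalities of the piece. The affine map $y^i$ is
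  bounded on the ray, since its values there are probability vectors. Hence its linear part vanishes on $e_r$.
\end{proof}

The next lemma describes the limit of a scheme as one parameter tends to infinity.

\begin{lem}\label{lem:limit}
  Given an $I$-scheme and a literal $r$, delete all pieces for which $r$ is blocked. From the other pieces
  delete all inequalities with $h_r>0$. The result is an $(I\cup\{r\})$-scheme.
\end{lem}
\begin{proof}
  Fix $\theta\in X$ and put $\theta'=\theta+\tau e_r\in X$ with $\tau$ large. Then $\theta'$ violates every
  inequality with $h_r<0$ and satisfies every inequality with $h_r>0$. It satisfies an inequality with $h_r=0$
  exactly when $\theta$ does. So $\theta'$ lies in no deleted piece, and it lies in a surviving old piece exactly
  when $\theta$ lies in the corresponding new piece. Thus $\theta$ lies in exactly one new piece $i$. By
  Lemma~\ref{lem:recede} we have $y^i(\theta)=y^i(\theta')$. Since
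  $\supp\theta'\subseteq\{r\}\cup\supp\theta$, condition~\eqref{eq:scheme} holds for $I\cup\{r\}$.
\end{proof}

\subsection{Freezing nodes}

To \emph{freeze} a node means to give all its bits permanent values that make it inactive. The root is never
frozen. Any one literal of any other node can be made true when the node is frozen. This is the reason for
having two switches.

\begin{lem}\label{lem:freeze}
  One can freeze at most $N/2$ nodes and find an $I$-scheme with at most $K$ pieces such that:
  \begin{enumerate}
  \item every literal in $I$ belongs to a frozen node and is true there;
  \item for each piece $i$, the set $U_i$ of its blocked literals that belong to unfrozen nodes has at most $2k$
    elements.
  \end{enumerate}
\end{lem}
\begin{proof}
  Start with the scheme of Lemma~\ref{lem:start}. Call a literal \emph{free} if its node is neither frozen nor
  the root. Call a piece \emph{wide} if at least $k$ free literals are blocked for it.

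  While there are wide pieces, double counting gives a free literal $r$ that is blocked for at least a fraction
  $k/d$ of them. Freeze the node of $r$ with $r$ true, and apply Lemma~\ref{lem:limit} to $r$. This deletes that
  fraction of the wide pieces, and no piece becomes wide. After $N/2$ rounds the number of wide pieces would be
  at most
  \[
    K(1-k/d)^{N/2}\le K\exp\Bigl(-\frac{kN}{2d}\Bigr)\le K\exp\Bigl(-\frac{k}{10\nu^2}\Bigr)<1\enspace,
  \]
  by~\eqref{eq:sizes} and~\eqref{eq:K}. So the process ends within $N/2$ rounds. Each $U_i$ then consists of
  fewer than $k$ free literals and at most $4b\le k$ literals of the root.
\end{proof}

From now on this scheme and the frozen values are fixed.

\subsection{Admissible assignments}

Because $\varphi$ is unsatisfiable, small parts of the structure can be filled in without faults.

\begin{defi}
  A \emph{partial assignment} $\rho$ gives values to all bits of some set of unfrozen nodes, called its
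  \emph{domain}. We write $|\rho|$ for the number of these nodes. It is \emph{admissible} if there is a map
  $\sigma$, defined on the domain and on the nodes to which the domain points, that gives each such node of
  layer $t$ a string in $\{0,1\}^t$ and has the following properties for every $u$ in the domain:
  \begin{enumerate}
  \item $u$ is active and has label $\sigma(u)$;
  \item if $u$ is not in layer $\nu$, then for $c=0,1$ its pointer $c$ names an unfrozen node $v$, and
    $\sigma(v)$ is $\sigma(u)$ followed by $c$;
  \item if $u$ is in layer $\nu$, then its pointer $0$ names a clause that is false under $\sigma(u)$.
  \end{enumerate}
\end{defi}

\begin{lem}\label{lem:adm}
  Let $\rho$ be admissible.
  \begin{enumerate}
  \item[(a)] The restriction of $\rho$ to any subset of its domain is admissible.
  \item[(b)] If $|\rho|\le N/6-1$, then any one unfrozen node can be added to the domain of $\rho$ so that the
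    extension is admissible.
  \item[(c)] If every node involved in a fault $F$ is frozen or in the domain of $\rho$, then some literal of
    $F$ is made false by $\rho$ or by the frozen values.
  \end{enumerate}
\end{lem}
\begin{proof}
  For (a), restrict $\sigma$.

  For (b), let $u$ be the new node. Choose $\sigma(u)$ arbitrarily if it is not yet defined, and make $u$ active
  with this label. If $u$ is in layer $\nu$, point it to a clause that is false under $\sigma(u)$. Such a clause
  exists because $\varphi$ is unsatisfiable. Otherwise the next layer has at least $N/2$ unfrozen nodes, and
  $\sigma$ is defined on at most $3|\rho|\le N/2-3$ of them. Point $u$ to two of the others and define $\sigma$
  on them as required.

  For (c), suppose that all literals of $F$ are true. Then its owner $u$ is active, hence not frozen, hence in
  the domain. A clause fault now contradicts properties 1 and 3. For a pointer fault, the node $v$ is unfrozen by
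  property~2 and so lies in the domain. It is then active, and its label is that of $u$ followed by $c$. This
  excludes all three kinds of pointer fault.
\end{proof}

\subsection{Counting records}

For an admissible $\rho$, let $Z(\rho)$ be the set of literals that $\rho$ makes false. For
$Z\subseteq Z(\rho)$, let $\theta[Z]$ be the point whose coordinates are $0$ on $Z$ and on the false literals
of the frozen nodes, and $L$ elsewhere. Then $\theta[Z]\in X$ and $I\subseteq\supp\theta[Z]$. Note that both
literals of an unassigned bit have coordinate $L$.

\begin{defi}
  Let $\rho$ be admissible and let $H_i$ contain $\theta[Z(\rho)]$. The \emph{record} of $\rho$ is the pair
  $(i,\,Z(\rho)\cap U_i)$, and its \emph{answer} is the vector $y^i(\theta[Z(\rho)])$. For admissible $\alpha$,
  let $\Sigma(\alpha)$ be the set of records of all admissible extensions of $\alpha$, including $\alpha$
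  itself.
\end{defi}

The literals in $Z(\rho)\setminus U_i$ are not blocked for piece $i$. Raising their coordinates one at a time and
applying Lemma~\ref{lem:recede}, we obtain the following property. If $\rho$ has record $(i,Z)$ and
$Z\subseteq Z^*\subseteq Z(\rho)$, then
\begin{equation}\label{eq:forget}
  \theta[Z^*]\in H_i\qquad\text{and}\qquad y^i(\theta[Z^*])=y^i(\theta[Z(\rho)])\enspace.
\end{equation}
In particular the answer of $\rho$ equals $y^i(\theta[Z])$, so it is determined by the record.

\begin{lem}\label{lem:two}
  If $\alpha$ is admissible and $|\alpha|\le N/6-2$, then $|\Sigma(\alpha)|\ge2$.
\end{lem}
\begin{proof}
  Let $F$ be a fault with positive weight in the answer of $\alpha$. Apply Lemma~\ref{lem:adm}(b) at most twice
  to obtain an admissible extension $\rho$ whose domain contains the unfrozen nodes of $F$. By
  Lemma~\ref{lem:adm}(c), some literal of $F$ lies outside $\supp\theta[Z(\rho)]$, and therefore also outside
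  $I$. By~\eqref{eq:scheme}, the fault $F$ has weight zero in the answer of $\rho$. The answers of $\alpha$ and
  $\rho$ differ, and so do their records.
\end{proof}

The next lemma is where the disjointness of the pieces is essential.

\begin{lem}\label{lem:half}
  Every admissible $\alpha$ has an admissible extension $\alpha'$ with
  \[
    |\alpha'|\le|\alpha|+2k\qquad\text{and}\qquad
    |\Sigma(\alpha')|-1\le\tfrac12\bigl(|\Sigma(\alpha)|-1\bigr)\enspace.
  \]
\end{lem}
\begin{proof}
  For each $x=(i,Z)\in\Sigma(\alpha)$ choose an admissible extension of $\alpha$ with record $x$. Let $\alpha_x$
  be its restriction to the domain of $\alpha$ together with the nodes of the literals in $Z$. Then $\alpha_x$
  is admissible, it extends $\alpha$, and $Z\subseteq Z(\alpha_x)$. Also $|\alpha_x|\le|\alpha|+2k$, because
  $Z\subseteq U_i$. Form a directed graph on $\Sigma(\alpha)$ with an arc from $x$ to each $x'\ne x$ in
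  $\Sigma(\alpha_x)\subseteq\Sigma(\alpha)$.

  We claim that there are no opposite arcs. Suppose that $x=(i,Z)$ and $x'=(i',Z')$ are joined in both
  directions. Then some admissible extension $\rho$ of $\alpha_{x'}$ has record $x$, and some admissible
  extension $\rho'$ of $\alpha_x$ has record $x'$. Consequently
  \[
    Z\subseteq Z\cup Z'\subseteq Z(\rho)\qquad\text{and}\qquad Z'\subseteq Z\cup Z'\subseteq Z(\rho')\enspace.
  \]
  By~\eqref{eq:forget}, the point $\theta[Z\cup Z']$ lies in both $H_i$ and $H_{i'}$. Hence $i=i'$. It follows
  that $Z'\subseteq Z(\rho)\cap U_i=Z$, and by symmetry $Z\subseteq Z'$. So $x=x'$, a contradiction.

  With $m=|\Sigma(\alpha)|$, the graph therefore has at most $m(m-1)/2$ arcs. Some $x$ has out-degree at most
  $(m-1)/2$, and we take $\alpha'=\alpha_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  By~\eqref{eq:K} and Lemma~\ref{lem:freeze} there are at most $K\cdot2^{2k}\le2^{3k}$ records. Start from the
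  empty assignment and apply Lemma~\ref{lem:half} a total of $3k$ times. We reach an admissible $\alpha$ with
  $|\alpha|\le6k^2$ and $|\Sigma(\alpha)|-1<1$. Since $N\ge49k^2$ and $k\ge4$, we have $6k^2\le N/6-2$. This
  contradicts Lemma~\ref{lem:two}.
\end{proof}

\section{Complexity of finding a small decomposition}\label{sec:complexity}

We now combine the two bounds. Here and in the next section, the number $d$ of parameters is part of the input.

\begin{thm}\label{thm:main}
  For every $\varepsilon>0$ there is a polynomial-time algorithm that transforms a 3-CNF formula $\varphi$ into
  a pLCP of some order $n$ with the following properties.
  \begin{enumerate}
  \item The matrix $M$ is skew-symmetric. The entries of $M$ and $Q$ lie in $\{0,\pm1\}$, and those of $q$ are
    integers of absolute value at most $n$.
  \item If $\varphi$ is satisfiable, then $\kappa\le n$.
  \item If $\varphi$ is unsatisfiable, then $\kappa>2^{\,n^{1/4-\varepsilon}}$.
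  \end{enumerate}
\end{thm}
\begin{proof}
  Fix an integer $C>4$ with $(C/2-2)/(2C+2)>1/4-\varepsilon$, and let $N$ be the least power of two with
  $N\ge\nu^C$. By adding unused variables we may assume that $\nu$ exceeds any given constant, so that
  Assumption~\ref{assu} holds. The pLCP of Section~\ref{sec:construction} can be written down in polynomial time
  and has the first property. The second is Proposition~\ref{prop:upper}. If $\varphi$ is unsatisfiable, then
  Theorem~\ref{thm:lower} gives $\log_2\kappa=\Omega(\nu^{C/2-2})$, while $n=O(\nu^{2C+2})$
  by~\eqref{eq:sizes}. The third property follows for large $\nu$.
\end{proof}

\begin{cor}\label{cor:time}
  Consider algorithms that list the cells and maps of some explicit solution of a rational pLCP with
  skew-symmetric matrix and encoding length $\ell$.
  \begin{enumerate}
  \item Unless $\mathrm P=\mathrm{NP}$, no such algorithm runs in time polynomial in $\ell+\kappa$.
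  \item There is a $\delta>0$ such that, under the exponential time hypothesis, no such algorithm runs in time
    $O(2^{(\ell+\kappa)^\delta})$.
  \end{enumerate}
\end{cor}
\begin{proof}
  Use Theorem~\ref{thm:main} with $\varepsilon=1/20$, and run the algorithm for as many steps as its time bound
  allows when $\kappa=n$. If $\varphi$ is satisfiable, it halts. Otherwise it has to list more than
  $2^{n^{1/5}}$ cells. Since $\ell$ is polynomial in $n$, it cannot do so within the limit, provided that $n$ is
  large and $\delta$ is small. This decides satisfiability. In the first case the procedure takes polynomial
  time. In the second, $\ell+n$ is polynomial in the original number $\nu_0$ of variables, so for small $\delta$
  it takes time $2^{o(\nu_0)}$.
\end{proof}

\begin{rem}
  The solution in Proposition~\ref{prop:upper} has polynomial bit length. The corollary therefore also holds with
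  the bit length of a shortest explicit solution in place of $\kappa$.

  Supplying a starting basis does not help either. Let the basic components of $z$ be $y_F$ and the multiplier
  of the row $\sum y_F\ge1$. This gives a complementary basis with basic solution $y=e_F$, $\pi=0$. Its critical
  region is the full-dimensional set of points of $X$ at which all literals of $F$ are available.
\end{rem}

\begin{rem}
  The feasible set $X$ is unbounded, but Theorem~\ref{thm:main} also holds with $\Theta_f$ a polytope. Introduce
  a parameter $\lambda$, replace the constants $1$ and $L$ in~\eqref{eq:selection} by $\lambda$ and $L\lambda$,
  and add the row $\sum_r\theta_r\le1$. The upper bound carries over by multiplying the constants in the tests
  and the maps $e_F$ by $\lambda$.

  For the lower bound, take the cells that contain the origin. Their tangent cones at the origin decompose the
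  feasible cone of the homogeneous system. Their maps $y$ vanish at the origin, so they are linear and solve the
  homogeneous system on these cones. Intersecting with $\lambda=1$ gives an explicit solution
  of~\eqref{eq:selection} with no more cells.
\end{rem}

\section{Extension to overlapping regions}\label{sec:overlap}

The instances of Theorem~\ref{thm:main} always have $\ka\le\kb\le n$, by the proof of
Lemma~\ref{lem:feasible}. One might therefore hope to avoid the obstruction by allowing overlaps. Two further,
simpler reductions show that the first part of Corollary~\ref{cor:time} persists. In the second of them we do
not obtain an exponential gap.

\subsection{Covers by critical regions}

\begin{thm}\label{thm:bases}
  For every $\varepsilon>0$ it is NP-hard to distinguish pLCPs with skew-symmetric integer matrix and $\kb=1$
  from those with $\kb\ge2^{\,n^{1-\varepsilon}}$. Hence, unless $\mathrm P=\mathrm{NP}$, a cover of $\Theta_f$
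  by critical regions cannot be listed in time polynomial in the input size and $\kb$.
\end{thm}
\begin{proof}
  Take an instance of subset sum with positive integers $a_1,\dots,a_p$ and target $T$, where
  $0\le T\le\sum_ia_i$. Put $a_0:=1+\max_{i\ge1}a_i$ and consider the one-parameter system
  \[
    0\le y_i\le1\quad(i=0,\dots,p),\qquad \sum_{i=0}^pa_iy_i=T+a_0\theta,\qquad 0\le\theta\le1\enspace.
  \]
  Its feasible set is $[0,1]$, and its pLCP has order $2p+6$.

  A principal submatrix of the matrix $M$ in~\eqref{eq:embed} is nonsingular exactly when the corresponding
  submatrix of $G$ is square and nonsingular. So the basic solutions are those with $\pi=0$ in which $y$ is
  determined by holding $p+1$ linearly independent constraints at equality. At least $p$ of these constraints
  are bounds on distinct variables, and these variables are then constantly $0$ or $1$.

  Suppose that a critical region contains both $0$ and $1$. The remaining variable $y_j$ increases by $a_0/a_j$
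  between these points and stays in $[0,1]$. This forces $j=0$ and $y_0=\theta$, so $(y_1,\dots,y_p)$ solves the
  subset sum instance. Conversely, a solution of that instance gives a basis with $y_0=\theta$ and critical
  region $[0,1]$.

  Now take $m=(2p+6)^{\lceil1/\varepsilon\rceil}$ copies of the system, with separate variables and parameters.
  Then $\Theta_f=[0,1]^m$, and the critical regions are the products of critical regions of the copies. If the
  subset sum instance is solvable, then $\kb=1$. Otherwise no critical region contains two vertices of the cube,
  and $\kb\ge2^m$. Since $n=m(2p+6)$, we have $m\ge n^{1-\varepsilon}$. The last assertion follows as in
  Corollary~\ref{cor:time}.
\end{proof}

\subsection{Lists of affine maps}

We use two results on graphs with $p$ vertices. Lov\'asz~\cite{Lovasz} proved that the chromatic number $\chi$
and the fractional chromatic number $\chi_f$ satisfy $\chi\le(1+\ln p)\chi_f$. Zuckerman~\cite{Zuckerman} proved
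that, for every $\varepsilon>0$, it is NP-hard to approximate $\chi$ within a factor $p^{1-\varepsilon}$.

\begin{thm}\label{thm:laws}
  Unless $\mathrm P=\mathrm{NP}$, no algorithm for rational pLCPs with skew-symmetric matrix lists affine maps
  that together provide a solution at every feasible parameter, in time polynomial in the input size and $\ka$.
\end{thm}
\begin{proof}
  Take a graph on $\{1,\dots,p\}$ and a constant $m$. The parameters are $\lambda\in[0,1]$ and vectors
  $\theta^1,\dots,\theta^m$ in the simplex $\{\theta\in\real^p\mid\theta\ge0,\ \sum_i\theta_i\le1\}$. These
  conditions are included as rows. For $l=1,\dots,m$ we require
  \[
    0\le y^l_i\le\lambda,\qquad y^l_i\ge\lambda-2(1-\theta^l_i),\qquad y^l_i+y^l_j\le\lambda
  \]
  for all vertices $i$ and all edges $ij$.

  Fix an optimal coloring. For each $l$, at most one vertex $i$ has $\theta^l_i>1/2$. Choose a color class
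  containing that vertex, or any class if there is no such vertex. Then $\lambda$ times the incidence vector of
  the class is a valid $y^l$. So all the parameters above are feasible, and $\ka\le\chi^m$.

  Conversely, consider a correct list of $K$ maps. For a tuple $(i_1,\dots,i_m)$ of vertices, set
  $\theta^l=e_{i_l}$ and let $\lambda$ vary. Each map solves the system on a closed interval of values of
  $\lambda$, so one of them solves it on $[0,\eta]$ for some $\eta>0$. This map has $y=0$ at $\lambda=0$. On the
  segment it therefore equals $\lambda v$, where $v=\partial y/\partial\lambda$ depends only on the map. The
  constraints give $v^l_{i_l}=1$, and $v^l_i+v^l_j\le1$ on edges. Thus the sets $\{i\mid v^l_i=1\}$ are
  independent, and their product contains the tuple.

  All tuples are therefore covered by at most $K$ products of independent sets. By linear programming duality
  there are nonnegative vertex weights with total $\chi_f$ that give each independent set weight at most $1$.
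  Weighting each tuple by the product of its vertex weights gives $K\ge\chi_f^m$.

  Suppose that an algorithm runs in time $(\ell\,\ka)^C$, where $\ell$ is the input size and $C\ge1$ is an
  integer. Take $m=20C$. For large $p$ we have $\ell\le p^5$. The algorithm then runs in time polynomial in $p$,
  and the length $K$ of its list satisfies
  \[
    \chi_f\le K^{1/m}\le p^{1/4}\chi^C\enspace.
  \]
  The number $\tilde\chi:=\min\{p,\,(1+\ln p)K^{1/m}\}$ is at least $\chi$. If $\chi\ge p^{1/(4C)}$, then
  $\tilde\chi/\chi\le p^{1-1/(4C)}$. Otherwise $\tilde\chi\le(1+\ln p)\sqrt p$, which gives the same bound for
  large $p$. By Zuckerman's theorem, $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Conclusion}

In general position, the algorithm of~\cite{CFJ} computes a smallest solution of a pLCP with sufficient matrix
in polynomial time per cell, given a starting basis. For degenerate problems with an unbounded number of
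parameters we have shown that, unless $\mathrm P=\mathrm{NP}$, no algorithm is polynomial in the input size and
the size of a smallest solution, in any of the three formats considered. For polyhedral decompositions it is
NP-hard even to tell whether $n$ cells suffice or more than $2^{n^{1/4-\varepsilon}}$ are needed.

We do not know whether the exponent $1/4$ can be raised to $1$. Part of the loss comes from the number of
pointer faults, and part from the $6k^2$ nodes spent in the halving argument. It is also open whether $\ka$
admits a gap between polynomial and exponential size. Finally, our arguments say nothing about a fixed number
of parameters.

\end{document}
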